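\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Srm}{\mathrm{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{Tr}

\title{Minimax rates and a phase transition for estimating\\ the kernel Gaussian-Sinkhorn divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines, up to absolute constants, how accurately the kernel Gaussian-Sinkhorn divergence can be estimated from $n$ samples, for every regularization parameter $0<\ep\le1$. Minh proved the dimension-independent bound $O(1/(\ep\sqrt n))$ when $K(X,X)$ has a bounded second moment. We show that no estimator improves on this bound for $\ep\ge n^{-1/4}$. Below this threshold the minimax rate changes to a {\it cube-root law}, $\min\{1,(n\ep\ell)^{-1/3}\}$ with $\ell=\log(en^{-1/4}/\ep)$. We find the threshold and both rates for every moment order $2\le p\le\infty$. For bounded kernels, the rate $n^{-1/2}$ of the Maximum Mean Discrepancy is attainable if and only if $\ep\gtrsim n^{-1/2}$, and the lower bound holds already for the Gaussian kernel on the real line. The plug-in estimator is optimal above the threshold and loses a logarithmic factor below it. For Gaussian samples the obstruction disappears: the rate $n^{-1/2}$ is attainable for all $\ep\ge64/n$.
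\end{abstract}

\section{Introduction}

This work is concerned with the statistical price of weak entropic regularization in the reproducing kernel Hilbert space (RKHS) setting. A kernel $K$ assigns to a probability measure a mean vector and a covariance operator, hence a Gaussian measure on the RKHS. Minh \cite{Minh21} calls the Sinkhorn divergence between two such Gaussian measures the {\it kernel Gaussian-Sinkhorn divergence}. It tends to the squared Maximum Mean Discrepancy (MMD) as $\ep\to\infty$ and to the squared kernel Wasserstein distance as $\ep\to0$.

In \cite{Minh21}, the plug-in estimator is shown to have error $O((1+1/\ep)n^{-1/2})$, independently of the dimension, in three settings: bounded kernels, kernels with $\E K(X,X)^2<\infty$, and Gaussian samples on a Hilbert space. Related bounds for Gaussian processes appear in \cite{MinhGP,Mallasto}. The bound of \cite{Minh21} gives no information once $\ep\le n^{-1/2}$, although small $\ep$ is needed to approach the Wasserstein geometry. We determine how far it can be improved. The answer is different in each of the three settings.

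To our knowledge, no lower bound depending on $\ep$ has been published for this divergence. For the MMD, the rate $n^{-1/2}$ is minimax \cite{TSS,CKS}. For the entropic transport cost between arbitrary measures on $[0,1]^d$, Leung, Okada and Wong \cite{LOW} recently found the joint rate in $(n,\ep)$ up to logarithms. That cost is a different functional, and its exponents depend on $d$. For $\ep=0$, Gaussian samples in $\R^d$ and one known measure, Chen, Li, Tian and Zhu \cite{CLTZ} obtained the optimal sample complexity. Spectral functionals of a single covariance operator are studied in \cite{KV,Kol}.

{\bf Contributions of this work}
\begin{enumerate}
\item We find the minimax rate under the assumption $\E K(X,X)^p\le1$, for all $n$, all $0<\ep\le1$ and all $2\le p\le\infty$, with no logarithmic gap (Theorem \ref{thm:main}). There is a phase transition at $\ep=n^{-(p-1)/(2p)}$.
\item We find the exact order of the worst-case error of the plug-in estimator (Theorem \ref{thm:plugin}).
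\item For Gaussian samples, we attain the rate $n^{-1/2}$ for all $\ep\ge64/n$. At the lower end of this range the plug-in estimator is not even uniformly consistent (Theorem \ref{thm:gauss}).
\item We show that the exponent in the bound $O((d/n)^{1/4})$ of \cite{Minh21} for the exact kernel Wasserstein distance is optimal under the moment assumption made there (Theorem \ref{thm:exact}).
\end{enumerate}

The pairing of moment matching with polynomial approximation comes from \cite{LNS} and from work on functionals of discrete distributions \cite{VV,JVHW,WY}. The closest instance is the Hellinger distance \cite{HJW}, which corresponds to $\ep=0$ and operators that are diagonal in a known basis. Our two operators are unknown and do not commute, so the approximation cannot be done coordinate by coordinate. We obtain the polynomial from an accelerated iteration of the type in \cite{Nesterov,CLO}. We evaluate it with a pilot sample and independent batches, as is done for a Taylor polynomial in \cite{CLTZ}.

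\section{Background and previous work}

Let $\Hs$ be a real, separable, infinite-dimensional Hilbert space. For $\ep\ge0$ define $f_\ep$ on $[0,\infty)$ by
\begin{equation}\label{eq:f}
f_\ep(0)=0,\qquad f_\ep'(x)=\frac{2}{\ep+\sqrt{\ep^2+16x}}.
\end{equation}
Thus $f_0(x)=\sqrt x$, and for $\ep>0$ we have $f_\ep(x)=\frac\ep4[y-\log(1+\frac y2)]$ with $y=\sqrt{1+16x/\ep^2}-1$. The function $f_\ep$ is concave, decreases with $\ep$, and satisfies $f_{s\ep}(s^2x)=sf_\ep(x)$. For positive trace class operators $A,B$, put
\[
F_\ep(A,B)=\tr f_\ep(B^{1/2}AB^{1/2}).
\]
Let $P,Q$ be probability measures on $\Hs$ with means $m_P,m_Q$ and covariance operators $C_P,C_Q$. By \cite{Minh20} (see \cite{Janati,MGM} for $\R^d$), the $2$-Sinkhorn divergence between $\Ncal(m_P,C_P)$ and $\Ncal(m_Q,C_Q)$ equals
\begin{equation}\label{eq:S}
\Srm^\ep(P,Q)=\|m_P-m_Q\|^2+F_\ep(C_P,C_P)+F_\ep(C_Q,C_Q)-2F_\ep(C_P,C_Q).
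\end{equation}
For $\ep=0$ this is their squared $2$-Wasserstein distance.

{\bf The estimation problem.} We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. The {\it risk} of an estimator $\hat S$ over a class $\M$ is
\[
\inf\Big\{r\ge0:\ \sup_{P,Q\in\M}\mathbb P\big(|\hat S-\Srm^\ep(P,Q)|>r\big)\le\tfrac14\Big\}.
\]
The {\it minimax risk} is its infimum over all estimators. The {\it plug-in estimator}, studied in \cite{Minh21}, is \eqref{eq:S} evaluated at the two empirical measures. We consider the classes
\[
\M_p=\{P:\E_P\|X\|^{2p}\le1\}\quad(2\le p<\infty),\qquad \M_\infty=\{P:\|X\|\le1\text{ a.s.}\}.
\]

{\bf Notation.} The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide absolute constants, which in particular do not depend on $p$. We write $(u\otimes v)x=\la v,x\ra u$ and call $\E X\otimes X$ the second moment operator of $X$. The Hilbert-Schmidt norm is $\|\cdot\|_\HS$. We fix an orthonormal sequence $e_0,e_1,\dots$ in $\Hs$.

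\section{Minimax rates in the Hilbert space setting}

Put
\[
\gamma=\frac{p-1}{p+1},\qquad \ep_n=n^{-\frac{p-1}{2p}}.
\]
For $p=\infty$, exponents are understood as limits, so that $\gamma=1$ and $\ep_n=n^{-1/2}$.

\begin{theorem}[\textbf{Minimax rate}]\label{thm:main}
Let $2\le p\le\infty$, $n\ge1$ and $0<\ep\le1$. The minimax risk of estimating $\Srm^\ep$ over $\M_p$ is of order
\begin{equation}\label{eq:rate}
r_p(n,\ep)=
\begin{cases}
\ep^{-\frac1{p-1}}\,n^{-1/2},&\ep\ge\ep_n,\\[1mm]
\min\Big\{1,\ \big(n\ep\log\frac{e\ep_n}{\ep}\big)^{-\gamma}\Big\},&\ep\le\ep_n.
\end{cases}
\end{equation}
The lower bound holds even if $Q$ is known.
\end{theorem}

\begin{theorem}[\textbf{Rate of the plug-in estimator}]\label{thm:plugin}
In the same setting, the risk of the plug-in estimator over $\M_p$ is of order
\[
\bar r_p(n,\ep)=
\begin{cases}
\ep^{-\frac1{p-1}}\,n^{-1/2},&\ep\ge\ep_n,\\
\min\{1,(n\ep)^{-\gamma}\},&\ep\le\ep_n.
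\end{cases}
\]
\end{theorem}

{\bf Discussion of results.} Both branches of \eqref{eq:rate} equal $\ep_n$ at $\ep=\ep_n$. Above the threshold, the hardest instance is one-dimensional. For $p<\infty$ it has variance about $\ep^2$, carried by rare large observations. Below the threshold, the hardest instance has about $r_p/\ep$ directions in which $Q$ varies and which $P$ seldom visits. For every $p$, uniformly consistent estimation is possible if and only if $n\ep\log n\to\infty$. The plug-in estimator requires $n\ep\to\infty$, and the bound of \cite{Minh21} requires $n\ep^2\to\infty$.

\section{The RKHS setting}

Let $K$ be a continuous positive definite kernel on a Polish space, with feature map $\Phi$. The kernel Gaussian-Sinkhorn divergence of two Borel probability measures is $\Srm^\ep(P,Q)$, where $P,Q$ are their images under $\Phi$. Since $\|\Phi(x)\|^2=K(x,x)$, Assumptions 4 and 5 of \cite{Minh21} with $\kappa=1$ place $P,Q$ in $\M_\infty$ and $\M_2$, respectively. For general $\kappa$, scaling gives the rate $\kappa^2r_p(n,\ep/\kappa^2)$ for $\ep\le\kappa^2$.

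\subsection{Bounded kernels}

\begin{corollary}[\textbf{Minimax rate, bounded kernels}]\label{cor:bounded}
Suppose that $\sup_xK(x,x)\le1$ and $0<\ep\le1$. The minimax risk over all pairs of Borel probability measures is at most of order
\[
\frac1{\sqrt n}+\min\Big\{1,\frac{1}{n\ep\log(e+1/(n\ep^2))}\Big\}.
\]
It is exactly of this order for the kernels $e^{-(x-y)^2}$ and $e^{-|x-y|}$ on $\R$.
\end{corollary}

Thus the factor $1/\ep$ in \cite[Theorem 10]{Minh21} can be removed entirely for $\ep\gtrsim n^{-1/2}$, and only in that range.

\subsection{General kernels and Gaussian samples}

\begin{corollary}[\textbf{Minimax rate, general kernels}]\label{cor:general}
Over the pairs of measures with $\E K(X,X)^2\le1$, the minimax risk is at most of order
\[
\frac1{\ep\sqrt n}\quad\text{if }n^{-1/4}\le\ep\le1,\qquad
\min\Big\{1,\Big(n\ep\log\frac{e}{n^{1/4}\ep}\Big)^{-1/3}\Big\}\quad\text{if }0<\ep\le n^{-1/4}.
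\]
It is exactly of this order for the linear kernel on $\Hs$.
\end{corollary}

Thus the rate in \cite[Theorem 12]{Minh21} cannot be improved by any estimator when $\ep\ge n^{-1/4}$. In \cite[Corollary 2]{Minh21} that theorem is applied to Gaussian samples. For these a much better rate is possible.

\begin{theorem}[\textbf{Gaussian samples on Hilbert space}]\label{thm:gauss}
Let $64/n\le\ep\le1$. Over the Gaussian measures in $\M_2$, the minimax risk is of order $n^{-1/2}$, whereas the risk of the plug-in estimator is $\gtrsim1/(n\ep)$.
\end{theorem}

We do not determine the minimax risk for Gaussian samples when $\ep<64/n$.

\subsection{The exact Wasserstein distance}

When the RKHS has dimension $d$, Theorem 13 of \cite{Minh21} and the triangle inequality give the rate $O((d/n)^{1/4})$ for the distance $\sqrt{\Srm^0}$ over $\M_2$.

\begin{theorem}[\textbf{Minimax rate without regularization}]\label{thm:exact}
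Over the measures in $\M_2$ supported on $\mathrm{span}(e_1,\dots,e_d)$, the minimax risk of estimating $\Srm^0$ is of order
\[
\min\Big\{1,\Big(\frac{d}{n\log(ed)}\Big)^{1/4}\Big\}.
\]
\end{theorem}

Since $\Srm^0$ is bounded on this class, the lower bound also holds for $\sqrt{\Srm^0}$. Hence over $\M_2$ the bound of \cite{Minh21} can be improved by at most a factor of order $\log^{1/4}(ed)$ when $d\le n$.

\section{Proofs of main results}

\subsection{An integral representation}

For $\lambda>0$ and $M=B^{1/2}AB^{1/2}$, define
\[
\Lambda_\lambda=\log\det(I+\lambda^{-2}M),\qquad N_\lambda=\tr[M(\lambda^2+M)^{-1}],\qquad
w_\ep(\lambda)=\frac1\pi\Big(1-\frac{\ep^2}{16\lambda^2}\Big)_+^{1/2}.
\]

\begin{lemma}\label{lem:rep}
Let $\ep\ge0$. Then $F_\ep(A,B)=\int_0^\infty\Lambda_\lambda w_\ep(\lambda)\,d\lambda$. The function $F_\ep$ is symmetric and is concave in each argument. For positive trace class $A'$,
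\begin{equation}\label{eq:sub}
0\le F_\ep(A+A',B)-F_\ep(A,B)\le\min\Big\{\sqrt{\tr A'\tr B},\ \frac{\tr A'\tr B}{\ep}\Big\}.
\end{equation}
For $\sigma\ge\ep$ there is a function $v$, depending only on $\ep$ and $\sigma$, such that
\begin{equation}\label{eq:v}
F_\ep(A,B)-F_\sigma(A,B)=\int_{\ep/4}^\infty v(\lambda)N_\lambda\,d\lambda,\qquad0\le v(\lambda)\le\min\{1,\sigma/\lambda\}.
\end{equation}
\end{lemma}

\begin{proof}
For $a=\ep/4>0$, the substitution $\lambda=a/\sin\vartheta$ gives
\[
\int_0^\infty\frac{w_\ep(\lambda)}{\lambda^2+x}\,d\lambda=\frac a\pi\int_0^{\pi/2}\frac{\cos^2\vartheta\,d\vartheta}{a^2+x\sin^2\vartheta}=\frac1{2(a+\sqrt{a^2+x})}=f_\ep'(x).
\]
The two ends also agree for $\ep=0$. Integrating in $x$ and summing over eigenvalues gives the representation. Symmetry holds because $A^{1/2}B^{1/2}$ and its adjoint have the same singular values. Concavity follows from that of $\log\det$.

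For $M,M'\ge0$ we have $\det(I+M)\le\det(I+M+M')\le\det(I+M)\det(I+M')$. So the increment in \eqref{eq:sub} lies between $0$ and $F_\ep(A',B)$. Now use $f_\ep(x)\le\min\{\sqrt x,x/\ep\}$ and the Cauchy-Schwarz inequality for the trace norm.

Finally, $\Lambda_\mu=\int_\mu^\infty2N_\lambda\,d\lambda/\lambda$. Hence the identity in \eqref{eq:v} holds with $v(\lambda)=\frac2\lambda\int_0^\lambda(w_\ep-w_\sigma)$. The bounds on $v$ follow from
\begin{equation}\label{eq:w}
0\le w_\ep(\mu)-w_\sigma(\mu)\le\frac1\pi\min\Big\{1,\frac{\sigma^2}{16\mu^2}\Big\}.\qedhere
\end{equation}
\end{proof}

We also note that $F_\ep(A,A)=\tr\phi(A)$ with $\phi(a)=f_\ep(a^2)$, and that by \eqref{eq:f},
\begin{equation}\label{eq:phi}
0\le\phi'\le1,\qquad0\le\phi''\le2/\ep.
\end{equation}
For $\ep\le\ep_n$ we write $\omega=\ep_n/\ep$ and $\ell=\log(e\omega)$. Then
\begin{equation}\label{eq:rM}
r_p=\min\{1,\ep_n(\omega/\ell)^\gamma\},\qquad\text{so that}\qquad\ep_n\le r_p\le\omega\ep_n.
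\end{equation}

\subsection{Proofs of the minimax lower bounds}

Throughout this subsection, $x_0=0$ if $p<\infty$ and $x_0=e_0$ if $p=\infty$.

\begin{lemma}\label{lem:two}
Let $0\le\ep\le1$ and $s=\max\{\ep,\ep_n\}$. The minimax risk over $\M_p$ is $\gtrsim s^{-1/(p-1)}n^{-1/2}$.
\end{lemma}

\begin{proof}
Suppose that $\chi^2(P'\|P)\le1/(8n)$. Then the laws of the two samples are within total variation distance $1/4$. By Le Cam's two-point argument, every estimator has risk at least $\frac12|\Srm^\ep(P,Q)-\Srm^\ep(P',Q)|$.

First take $Q=\delta_{x_0}$ and $P_t=(1-t)\delta_{x_0}+t\delta_{e_1}$. With $a=\|e_1-x_0\|^2\ge1$, we have $\Srm^\ep(P_t,Q)=at^2+\phi(at(1-t))$. This has derivative at least $\frac12$ on $[\frac14,\frac12]$. Comparing $t=\frac12$ with $t=\frac12-\frac1{8\sqrt n}$ gives risk $\gtrsim n^{-1/2}$. This suffices if $p=\infty$ or $s>1/4$.

Otherwise let $b=s^{-2/(p-1)}$ and $\alpha=s^2/b\in[\frac1n,\frac1{16}]$. Let $Q$ be uniform on $\pm e_1$. For $0<t\le1$, let $P_t$ put mass $t\alpha/2$ on each of $\pm\sqrt b\,e_1$ and the rest on $0$. Then $P_t\in\M_p$ and
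\[
\Srm^\ep(P_t,Q)=\phi(ts^2)+\phi(1)-2f_\ep(ts^2).
\]
Since $2f_\ep'(ts^2)\ge3/(4s)$ and $\phi'\le1$, the derivative in $t$ is at most $-s/2$. For $u=1/(4\sqrt{n\alpha})$ we have $\chi^2(P_{1-u}\|P_1)=u^2\alpha/(1-\alpha)\le1/(8n)$. The two values of $\Srm^\ep$ differ by at least $us/2=\frac18\sqrt{b/n}$.
\end{proof}

\begin{lemma}\label{lem:priors}
There is an absolute constant $c_0>0$ with the following property. For every $k\ge1$ there are probability measures $\nu_0,\nu_1$ on $[0,5k^2]$, with equal moments up to order $k$ and mean at most $1/2$, such that
\[
\int f_\eta\,d\nu_1-\int f_\eta\,d\nu_0\ge c_0\qquad\text{for all }0\le\eta\le1.
\]
\end{lemma}

\begin{proof}
Let $T_k$ be the Chebyshev polynomial of degree $k$. Define a finitely supported signed measure $\mu$ by the partial fraction expansion
\[
g(t)=\frac1{t(t+1)(t+2)\,T_k(1+(t+3)/k^2)}=\int\frac{d\mu(u)}{t+u}.
\]
Its atoms at $0,1,2$ have absolute mass at most $1$. The other atoms are
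\[
u_j=3+k^2(1-\cos\vartheta_j)\in[3+j^2/2,\,5k^2],\qquad\vartheta_j=\frac{(2j-1)\pi}{2k},\quad1\le j\le k.
\]
They satisfy
\[
u_j\,|\mu\{u_j\}|=\frac{k\sin\vartheta_j}{(u_j-1)(u_j-2)}\le\frac{4\pi}{j^3}.
\]
Thus $\int(1+u)\,d|\mu|\lesssim1$. Since $g$ vanishes to order $k+3$ at infinity, the moments of $\mu$ of orders $0,\dots,k$ vanish. In particular $\int\log(1+u/t)\,d\mu(u)=-\int_t^\infty g$, and Lemma \ref{lem:rep} gives
\[
-\int f_\eta\,d\mu=\int_0^\infty w_\eta(\lambda)\int_{\lambda^2}^\infty g(t)\,dt\,d\lambda\ge\frac14\int_4^5g(t)\,dt\gtrsim1.
\]
Here we used that $g>0$ on $(0,\infty)$, that $w_\eta\ge\frac14$ on $[1,2]$, and that $T_k(1+x/k^2)\le\cosh\sqrt{2x}$. For a small absolute constant $c$, obtain $\nu_0$ and $\nu_1$ from $c\mu_+$ and $c\mu_-$ by adding the missing mass at $0$.
\end{proof}

\begin{proposition}\label{prop:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. Suppose that
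\[
d\ge d_0,\qquad0<\rho\le c,\qquad0\le\ep\le\rho/d,\qquad n\rho^{1+1/\gamma}\le cd/\log d.
\]
Then the minimax risk over $\M_p$ is $\gtrsim\rho$. This holds with $Q$ uniform on $e_1,\dots,e_d$ and with $P$ supported on $x_0,\sqrt b\,e_1,\dots,\sqrt b\,e_d$, where $b=\rho^{-2/(p-1)}$.
\end{proposition}

\begin{proof}
Let $k=\lceil\log d\rceil$, $\eta=\ep d/\rho\le1$ and $h=\rho^2/(bd)=\rho^{1+1/\gamma}/d$. Under hypothesis $\iota\in\{0,1\}$, draw $U_1,\dots,U_d$ independently from $\nu_\iota$ and set
\[
P_U=\frac1W\Big(\delta_{x_0}+h\sum_iU_i\,\delta_{\sqrt b\,e_i}\Big),\qquad W=1+h\sum_iU_i.
\]

(i) {\it The values of $\Srm^\ep$ are separated.} Suppose that $\sum_iU_i\le d$, and write $P=P_U$. The mass outside $x_0$ is at most $\rho^2/b$. Hence
\[
P\in\M_p,\qquad W\le1+\rho^2,\qquad\|m_P-x_0\|\le2\rho^2,\qquad F_\ep(C_P,C_P)\le\tr C_P\le2\rho^2.
\]
The value $F_\ep(C_P,C_Q)$ depends only on the compressions of the two operators to $\mathrm{span}(e_1,\dots,e_d)$. These are $A-m\otimes m$ and $B-m_Q\otimes m_Q$, where
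\[
A=\frac{\rho^2}{dW}\,\mathrm{diag}(U_i),\qquad B=\frac1dI_d,\qquad\|m\|\le\rho^2,\qquad\|m_Q\|^2=\frac1d.
\]
By \eqref{eq:sub}, $F_\ep(C_P,C_Q)$ is within $\rho^2+\rho/\sqrt d$ of $F_\ep(A,B)=\frac\rho d\sum_if_\eta(U_i/W)$. Also $f_\eta(u)/W\le f_\eta(u/W)\le f_\eta(u)\le\sqrt u$. Therefore
\[
\Srm^\ep(P_U,Q)=s_0-\frac{2\rho}d\sum_if_\eta(U_i)+O\big(\rho^2+\rho/\sqrt d\big),
\]
where $s_0$ does not depend on $U$.

The averages of $U_i$ and of $f_\eta(U_i)$ have variances at most $5k^2/d$ and $1/d$. Take $c$ small and $d_0$ large, and apply Chebyshev's inequality and Lemma \ref{lem:priors}. We obtain two intervals, at distance at least $c_0\rho$ from each other, such that under hypothesis $\iota$, with probability at least $0.95$, we have $P_U\in\M_p$ and $\Srm^\ep(P_U,Q)$ lies in interval $\iota$.

(ii) {\it The hypotheses are indistinguishable.} Given $U$, take a Poisson$(100n)$ number of copies of $x_0$ and independent Poisson$(100nhU_i)$ numbers of copies of $\sqrt b\,e_i$. There are at least $n$ points with probability at least $0.98$. In that case the first $n$ points in a uniformly random order have law $P_U^{\otimes n}$. So the total variation distance between the samples under the two hypotheses is at most $0.04+d\Delta$, where $\Delta$ is the distance between the two mixed Poisson laws of one count.

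The Poisson parameter $y$ of this count is at most $V=500nhk^2\le1000ck$. Expand $e^{-y}y^j/j!$ in powers of $y$ and cancel the terms of degree at most $k$. For small $c$ this gives
\[
\Delta\le\sum_{j+l>k}\frac{V^{j+l}}{j!\,l!}=\sum_{i>k}\frac{(2V)^i}{i!}\le\sum_{i>k}e^{-2i}\le d^{-2}.
\]
Thus the two error probabilities of any test sum to at least $0.9$. By (i), an estimator with risk less than $c_0\rho/2$ would give a test for which they sum to at most $0.6$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:exact}}]
Consider Theorem \ref{thm:main}. Lemma \ref{lem:two} settles the case $\ep\ge\ep_n$, and gives risk $\gtrsim\ep_n$ when $\ep\le\ep_n$. In the latter case let $\rho=cr_p/4$ and $d=\lfloor\rho/\ep\rfloor$, with $c\le1$ from Proposition \ref{prop:lower}. If $d<d_0$, then $r_p\lesssim\ep\le\ep_n$ and we are done. Otherwise \eqref{eq:rM} gives $\log d\le2\ell$, and
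\[
n\rho^{1+1/\gamma}\le\frac{c\rho}{4\ep\ell}\le\frac{cd}{2\ell}\le\frac{cd}{\log d}.
\]
So Proposition \ref{prop:lower} applies.

For Theorem \ref{thm:exact}, take $p=2$ and $\ep=0$, so that $1+1/\gamma=4$. If $d\ge d_0$, apply Proposition \ref{prop:lower} with $\rho$ equal to $c$ times the stated rate. If $d<d_0$, the one-dimensional examples of Lemma \ref{lem:two} give risk $\gtrsim n^{-1/4}$.
\end{proof}

\subsection{Proofs for the plug-in estimator}

\begin{lemma}\label{lem:bias}
Let $\|\xi\|^2\le b$ and $A=\E\,\xi\otimes\xi$. Let $\hat A$ be the empirical second moment operator of $n$ independent copies of $\xi$. Fix $B$ and $\ep>0$. There is an operator $T$ with $\|T\|\le\tr B/\ep$ and $\E\|T\xi\|^2\le\tr B$ such that
\[
\E|F_\ep(\hat A,B)-F_\ep(A,B)|\le\frac{b\tr B}{n\ep}+\Big(\frac{\E\|\xi\|^2\|T\xi\|^2}{n}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $M=B^{1/2}AB^{1/2}$ and $T=B^{1/2}f_\ep'(M)B^{1/2}$. The bounds on $T$ follow from $f'_\ep\le1/\ep$ and $xf_\ep'(x)^2\le1$. By concavity,
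\[
F_\ep(\hat A,B)-F_\ep(A,B)=\tr[T(\hat A-A)]-\Delta\qquad\text{with }\Delta\ge0.
\]
The linear term is centered and has variance at most $\E\|\xi\|^2\|T\xi\|^2/n$. It remains to bound $\E\Delta=F_\ep(A,B)-\E F_\ep(\hat A,B)$.

Fix $\lambda$ and put
\[
V_j=\lambda^2I+\frac1n\sum_{i\le j}B^{1/2}\xi_i\otimes B^{1/2}\xi_i,\qquad G_j=B^{1/2}V_j^{-1}B^{1/2},\qquad t_j=\frac1n\la\xi_j,G_{j-1}\xi_j\ra.
\]
The rank-one update formulas for the determinant and the inverse give
\[
\Lambda_\lambda(\hat A,B)=\sum_{j=1}^n\log(1+t_j)\ge\sum_{j=1}^n\Big(t_j-\frac{t_j^2}{1+t_j}\Big),\qquad
\frac{t_j^2}{1+t_j}\le\frac{b\|G_{j-1}\xi_j\|^2}{n^2(1+t_j)}=\frac bn\tr(G_{j-1}-G_j).
\]
The last terms telescope to at most $b\tr B/(n\lambda^2)$. By operator convexity of the inverse,
\[
\sum_j\E t_j\ge\frac1n\sum_j\tr\big[M(\lambda^2+\tfrac{j-1}nM)^{-1}\big]\ge\int_0^1\tr[M(\lambda^2+sM)^{-1}]\,ds=\Lambda_\lambda(A,B).
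\]
Hence $\Lambda_\lambda(A,B)-\E\Lambda_\lambda(\hat A,B)\le b\tr B/(n\lambda^2)$. Integrate against $w_\ep$ and use $\int w_\ep\lambda^{-2}d\lambda=f_\ep'(0)=1/\ep$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:plugin}}]
(i) {\it Upper bound.} We bound the expected error. It is always $O(1)$, so assume that $\ep\ge1/n$. Then $n^{-1/2}\le\bar r_p$ and $1/(n\ep)\le\bar r_p$. The mean term in \eqref{eq:S} is estimated with error $O(n^{-1/2})$.

Let $A=C_P$ and $B=C_Q$. Let $\hat A,\hat B$ be the empirical second moment operators of $\xi_i=X_i-m_P$ and of $Y_i-m_Q$. They exceed the empirical covariance operators by positive operators of expected trace at most $1/n$. By \eqref{eq:sub} we may use them instead, at a cost $O(n^{-1/2})$.

Expanding in eigenbases of $A$ and $\hat A$ and using \eqref{eq:phi} gives
\[
0\le\tr[\phi(\hat A)-\phi(A)-\phi'(A)(\hat A-A)]\le\|\hat A-A\|_\HS^2/\ep.
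\]
Since $\E\|\xi\|^4\le16$, the error in $F_\ep(A,A)$ is $O(n^{-1/2}+1/(n\ep))$. The same holds for $F_\ep(B,B)$.

For the cross term, note that for $t\ge1$,
\begin{equation}\label{eq:tail}
\E\|\xi\|^2\mathbf 1_{\|\xi\|^2>4t}\le4t^{1-p},\qquad\E\|\xi\|^4\mathbf 1_{\|\xi\|^2>4t}\le16t^{2-p}.
\end{equation}
For $p=\infty$ these tails vanish, and the corresponding terms below are omitted. Replace $\xi$ by $\xi\mathbf 1_{\|\xi\|^2\le4t}$, control the change by \eqref{eq:sub}, and apply Lemma \ref{lem:bias}. For the truncated vector, $\E\|\xi\|^2\|T\xi\|^2\le4t\tr B$. Splitting at $\|\xi\|^2=4s$, with $s=\ep^{-2/(p-1)}$, bounds the same quantity by $4s\tr B+16s(\tr B)^2$. Thus, for any fixed $B$,
\[
\frac{\E|F_\ep(\hat A,B)-F_\ep(A,B)|}{1+\tr B}\lesssim\min\Big\{t^{\frac{1-p}2},\frac{t^{1-p}}\ep\Big\}+\frac t{n\ep}+\sqrt{\frac{\min\{t,s\}}n}.
\]
If $\ep\ge\ep_n$, take $t=n^{1/p}$. The first two terms are then at most $\ep_n^2/\ep\le\ep_n(\ep_n/\ep)^{1/(p-1)}=\bar r_p$, and $\sqrt{s/n}=\bar r_p$. If $\ep\le\ep_n$, take $t=(n\ep)^{2/(p+1)}$. The first two terms are then at most $\bar r_p$, and $\sqrt{t/n}=\sqrt{\ep\bar r_p}\le\bar r_p$. Apply this bound conditionally on $\hat B$, and then with the two samples exchanged.

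(ii) {\it Lower bound.} By \eqref{eq:rM} and the lower bound in Theorem \ref{thm:main}, we may assume that $\ep\le\ep_n$ and $\bar r_p\ge c^{-2}\ep_n$, for a small absolute constant $c$. Put $\rho=c\bar r_p$, $b=\rho^{-2/(p-1)}$ and $d=\lfloor\rho/\ep\rfloor\ge1$. Let $Q$ be uniform on $\pm e_1,\dots,\pm e_d$. Let $P$ spread mass $\rho^2/b$ uniformly over $\pm\sqrt b\,e_1,\dots,\pm\sqrt b\,e_d$ and put the rest on $0$. Then $P\in\M_p$, $B=I_d/d$ and $A=\rho^2B$. Hence $F_\ep(A,B)\ge\rho f_1(1)\ge\rho/3$ and $F_\ep(A,A)\le\rho^2$.

The operators $\hat A,\hat B$ are diagonal, and $F_\ep(\hat B,\hat B)\ge F_\ep(B,B)$ by convexity of $\phi$. By \eqref{eq:sub}, the plug-in estimator exceeds $\Srm^\ep(P,Q)$ by at least
\[
\tfrac23\rho-\rho^2-2F_\ep(\hat A,\hat B)-2\|\bar Y\|,
\]
where $\bar Y$ is the mean of the second sample. The set $\mathcal I=\{i:\hat A_{ii}>0\}$ satisfies $\E|\mathcal I|\le n\rho^{1+1/\gamma}\le c\rho/\ep\le2cd$. By Cauchy-Schwarz and independence,
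\[
\E F_\ep(\hat A,\hat B)\le\Big(\E\tr\hat A\cdot\E\sum_{i\in\mathcal I}\hat B_{ii}\Big)^{1/2}\le\rho\sqrt{2c}.
\]
Also $\E\|\bar Y\|\le n^{-1/2}\le c\rho$. For small $c$, the excess is at least $\rho/3$ with probability at least $1/2$.
\end{proof}

\subsection{Proofs for the optimal estimator}

By \eqref{eq:v}, it suffices to apply the plug-in estimator at a larger regularization $\sigma$ and to estimate an integral of $N_\lambda$.

\begin{proposition}\label{prop:core}
Let $\xi,\zeta$ be independent centered random vectors with $\|\xi\|^2+\|\zeta\|^2\le b$, where $b\ge1$. Suppose that their second moment operators $A,B$ have trace at most $1$. Let $\sigma^2=b/n$, $0<\ep\le\sigma$ and $L=\log(e\sigma/\ep)$, and let $0\le v(\lambda)\le\min\{1,\sigma/\lambda\}$. There is an estimator of $\int_{\ep/4}^\infty vN_\lambda\,d\lambda$, based on $3n$ copies of $(\xi,\zeta)$, whose error is $O(\sigma^2/(\ep L))$ with probability at least $0.99$.
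\end{proposition}

We work on $\Hs\oplus\Hs$. Put $Z=(\xi,\zeta)$, $C=\E Z\otimes Z=A\oplus B$ and $J(x,y)=(y,-x)$. Fix $\lambda>0$. For a bounded operator $H\ge0$ that is compact or invertible, $H+\lambda J$ is invertible. We write
\[
R_H=(H+\lambda J)^{-1},\qquad\Sigma_H=\tfrac12(R_H+R_H^*)=R_H^*HR_H=R_HHR_H^*.
\]
The diagonal blocks of $R_C$ are $B(\lambda^2+AB)^{-1}$ and $A(\lambda^2+BA)^{-1}$, so
\begin{equation}\label{eq:N}
\tr(CR_C)=2N_\lambda.
\end{equation}
If $x=(H+\lambda J)z$, then $\la Hz,J^*Hz\ra=0$ gives $\|H^{1/2}J^*x\|^2\ge\lambda^2\|H^{1/2}z\|^2$. This proves the first of the relations
\begin{equation}\label{eq:Sigma}
\Sigma_H\le\lambda^{-2}JHJ^*,\qquad\Sigma_H^{-1}=H+\lambda^2JH^{-1}J^*.
\end{equation}
The second holds for invertible $H$, by direct computation.

For invertible $H$, let $\Omega=\lambda H^{-1/2}JH^{-1/2}$, which is skew-adjoint. Define
\[
\G(H)=\big\{H^{-1/2}g(\Omega)H^{-1/2}:\ g\text{ real rational},\ |g(iy)|\le|1+iy|^{-1}\text{ for all }y\in\R\big\}.
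\]
This class contains $R_H$, $\Sigma_H$, and $\theta(2\theta H\pm\lambda J)^{-1}$ for $0<\theta\le1$. If it contains $G$ and $G'$, then it contains $G^*$, $GHG'$ and $\lambda GJG'$. A {\it word of length $j$} is an expression $G_1CG_2\cdots CG_j$ in the variable $C$, with $G_i\in\G(H)$. The {\it mass} of a linear combination of words is the sum of the absolute values of its coefficients.

\begin{lemma}[\textbf{Polynomial approximation of the resolvent}]\label{lem:poly}
Let $H$ be positive and invertible, and let $k\ge1$. There is a linear combination $\Pi$ of words of length at most $2k+2$, of mass at most $4\cdot36^k$, such that for all compact $0\le C\le2H$ and all $x$,
\[
|\la x,(R_C-\Pi(C))x\ra|\le\frac{16}{k^2}\Big(\|H^{1/2}(R_H-R_C)x\|^2+\|H^{1/2}(R_H-R_C)^*x\|^2\Big).
\]
\end{lemma}

\begin{proof}
We use an accelerated iteration and its usual gap estimate (cf.\ \cite{Nesterov,CLO}), treating the skew part implicitly. Let $\theta_0=\theta_1=1$. For $t\ge2$ define $\theta_t>0$ by $(1-\theta_t)/\theta_t^2=1/\theta_{t-1}^2$. The sequence is nonincreasing and $\theta_k\le2/k$. For $S=\pm\lambda J$, start from $z_0=\bar z_0=(H+S)^{-1}x$ and put
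\begin{align*}
y_t&=(1-\theta_t)\bar z_{t-1}+\theta_tz_{t-1},\\
(2\theta_tH+S)z_t&=2\theta_tHz_{t-1}+x-Cy_t,\\
\bar z_t&=(1-\theta_t)\bar z_{t-1}+\theta_tz_t.
\end{align*}
Multiply the middle line by $\theta_t(2\theta_tH+S)^{-1}\in\G(H)$. By induction, $\theta_tz_t$ and $\bar z_t$ are obtained by applying to $x$ combinations of words of length at most $t+1$ and mass at most $6^t$. Write $\bar z_k=\Pi_\pm x$ for the two signs of $S$, and set
\[
\Pi=\Pi_++\Pi_-^*-\Pi_-^*(C+\lambda J)\Pi_+.
\]
This has the stated length and mass. With $\delta_+=(\Pi_+-R_C)x$ and $\delta_-=(\Pi_--R_C^*)x$,
\begin{equation}\label{eq:adj}
\la x,(R_C-\Pi)x\ra=\la\delta_-,(C+\lambda J)\delta_+\ra.
\end{equation}

Now subtract the fixed point $(C+S)^{-1}x$ from all iterates. They then obey the recursion with $x=0$, and $\bar z_k=\delta_\pm$. Let
\[
|z|^2=2\la z,Hz\ra,\qquad q(z)=\tfrac12\la z,Cz\ra,\qquad\Gamma_u(z)=q(z)-q(u)-\la Sz,u\ra.
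\]
We have $\bar z_t-y_t=\theta_t(z_t-z_{t-1})$. So convexity of $q$ and $C\le2H$ give, for every $u$,
\[
q(\bar z_t)\le(1-\theta_t)q(\bar z_{t-1})+\theta_t\big[q(u)+\la Cy_t,z_t-u\ra\big]+\tfrac12\theta_t^2|z_t-z_{t-1}|^2.
\]
The recursion and $\la Sz_t,z_t\ra=0$ give
\[
\la Cy_t,z_t-u\ra=\tfrac12\theta_t\big(|u-z_{t-1}|^2-|u-z_t|^2-|z_t-z_{t-1}|^2\big)+\la Sz_t,u\ra.
\]
Hence $\Gamma_u(\bar z_t)\le(1-\theta_t)\Gamma_u(\bar z_{t-1})+\frac12\theta_t^2(|u-z_{t-1}|^2-|u-z_t|^2)$. Dividing by $\theta_t^2$ and summing,
\begin{equation}\label{eq:gap}
\Gamma_u(\bar z_t)\le\tfrac12\theta_t^2\big(|u-z_0|^2-|u-z_t|^2\big).
\end{equation}
Let $a_\pm=|z_0|$ for the two signs. Taking $u=0$ shows that $q(\delta_\pm)\le\theta_k^2a_\pm^2/2$. It also shows that $|z_t|\le a_\pm$ for all $t$, so that $|\delta_\pm|\le a_\pm$. Taking $S=\lambda J$ and $u=\pm\delta_-$ in \eqref{eq:gap} gives
\[
|\la\delta_-,\lambda J\delta_+\ra|\le q(\delta_-)+\tfrac12\theta_k^2(a_++a_-)^2.
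\]
Finally, $|\la\delta_-,C\delta_+\ra|\le q(\delta_+)+q(\delta_-)$. So \eqref{eq:adj} is at most $2\theta_k^2(a_+^2+a_-^2)$ in absolute value.
\end{proof}

We shall take $H$ to be an empirical second moment operator plus a ridge. A scalar ridge would lose a logarithm near the phase transition, so we need the following bound. The test function in its proof is adapted from \cite{HKZ,Minsker}.

\begin{lemma}\label{lem:chernoff}
Let $\hat C$ be the empirical second moment operator of $n$ copies of $Z$. Let $D=\sum_j\tau_ju_j\otimes u_j$ for an orthonormal basis $(u_j)$. Suppose that $0\le\tau_j\le\tau'$, that $\tau_j=\tau'$ for $j\ge j_1$, and that $\tau'\ge2\sigma^2$. Then each of the inequalities $C\le2(\hat C+D)$ and $\hat C\le2C+D$ fails with probability at most
\[
2\sum_{j<j_1}e^{-\tau_j/\sigma^2}+2\sigma^{-2}e^{-\tau'/\sigma^2}\tr C.
\]
\end{lemma}

\begin{proof}
It suffices to treat the compressions to $\mathrm{span}(u_1,\dots,u_l)$ and let $l\to\infty$. Let $Y$ be $(C/2-\hat C-D)/\sigma^2$ or $(\hat C-2C-D)/\sigma^2$. We use the inequality
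\[
\E\tr e^{Y_0+X}\le\tr e^{Y_0+\log\E e^X}
\]
for a fixed self-adjoint matrix $Y_0$ and a random one $X$ \cite[Corollary 3.3]{Tropp}. The matrix $\hat C/\sigma^2$ is a sum of independent terms $0\le X_i\le I$, for which $\log\E e^{-X_i}\le-\frac12\E X_i$ and $\log\E e^{X_i}\le2\E X_i$. Hence $\E\tr e^Y\le\tr e^{-D/\sigma^2}$.

Let $t=\tau'/\sigma^2$ and $\psi(y)=e^y-e^{-t}(1+t+y)$. Then $\psi\ge0$, $\psi(-t)=0$, and $\psi\ge\frac12$ on $[0,\infty)$. Since $\E\tr Y\ge-\tr(C+D)/\sigma^2$,
\[
\tfrac12\mathbb P(Y\not\le0)\le\E\tr\psi(Y)\le\tr\psi(-D/\sigma^2)+e^{-t}\tr C/\sigma^2.
\]
To conclude, use $\psi(y)\le e^y$ for $y\ge-t$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:core}}]
The target is at most $\int_0^\infty N_\lambda\,d\lambda=\frac\pi2F_0(A,B)\le\frac\pi2$. So we may assume that $\sigma^2/(\ep L)\le1/8$. Since $\sigma/\ep=e^{L-1}\ge L^2/2$, this implies $4L\le1/\sigma\le n$.

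(i) {\it The preconditioner.} Let $\check C$ and $\hat C$ be the empirical second moment operators of the first and second blocks of $n$ observations. Let $(u_j)$ be an orthonormal eigenbasis of the finite rank operator $J\check CJ^*$, ordered by decreasing eigenvalue. Put
\[
j_0=\lceil10^4\sigma^2/\ep^2\rceil,\qquad j_1=\max\{j_0,\lceil1/\sigma\rceil\},\qquad\tau_j=3\sigma^2\log\min\{\max\{j,j_0\},j_1\}.
\]
Define $D=\sum_j\tau_ju_j\otimes u_j$ and $H=\hat C+D$. With $\tau=\tau_{j_0}$ and $\tau'=\tau_{j_1}$,
\begin{equation}\label{eq:tau}
6\sigma^2L\le\tau\lesssim\sigma^2L,\qquad\text{and either }D=\tau I=\tau'I\text{ or }j_1\tau'\le12.
\end{equation}
Let $\mathcal E$ be the event that
\[
C\le2(\check C+\tau'I),\qquad C\le2H,\qquad\hat C\le2C+D,\qquad\tr\check C+\tr\hat C\le4000.
\]
By Lemma \ref{lem:chernoff}, applied conditionally on $\check C$ where $D$ appears, each of the first three conditions fails with probability at most $3/j_0^2+4/j_0$. With Markov's inequality for the last one, $\mathbb P(\mathcal E)\ge0.995$.

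(ii) {\it A Hilbert-Schmidt bound.} Let $H'=E+D$, where $E\ge0$, $\tr E\lesssim1$ and $C\le2H'$. We claim that
\begin{equation}\label{eq:HS}
\|GC^{1/2}\|_\HS\lesssim1/\lambda\qquad\text{for all }G\in\G(H').
\end{equation}
Indeed, $\lambda JGC^{1/2}=H'^{1/2}Y$ with $Y=\Omega g(\Omega)H'^{-1/2}C^{1/2}$, and $\Omega g(\Omega)$ is a contraction. Hence
\[
\lambda^2\|GC^{1/2}\|_\HS^2=\tr(Y^*H'Y)\le2\tr E+\tau'\tr(H'^{-1}C).
\]
The operator $H'^{-1}-(E+\tau'I)^{-1}$ lies between $0$ and $H'^{-1}$. Its rank $l$ equals that of $\tau'I-D$. So $\tau'\tr(H'^{-1}C)\le\tr C+2l\tau'$, which is $O(1)$ by \eqref{eq:tau}.

(iii) {\it The initial error.} Let $\lambda\ge\ep/4$. By the resolvent identity, both $\|H^{1/2}(R_H-R_C)C^{1/2}\|_\HS^2$ and $\|H^{1/2}(R_H-R_C)^*C^{1/2}\|_\HS^2$ are equal to
\[
I_\lambda=\|\Sigma_H^{1/2}(H-C)\Sigma_C^{1/2}\|_\HS^2.
\]
We claim that
\begin{equation}\label{eq:init}
\E[\mathbf 1_{\mathcal E}I_\lambda]\lesssim\sigma^2L/\lambda^2.
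\end{equation}
Write $H-C=\tau I+D_1+\Delta$, with $D_1=D-\tau I$ and $\Delta=\hat C-C$, and treat the three terms separately. By \eqref{eq:Sigma}, $\tr\Sigma_C\le2/\lambda^2$ and $\Sigma_H\le\tau^{-1}I$. So the first term contributes at most $2\tau/\lambda^2$.

Suppose that $D_1\ne0$. On $\mathcal E$ we have $JHJ^*\le4J\check CJ^*+6\tau'I$. The right side is diagonal in $(u_j)$, and by \eqref{eq:tau} its $j$th entry is $O(1/\min\{j,j_1\})$. Also $(\tau_j-\tau)^2\le9\sigma^4\min\{j,j_1\}/j_0$, because $\log^2x\le x$ for $x\ge1$. By \eqref{eq:Sigma},
\[
\|D_1\Sigma_HD_1\|\lesssim\frac{\sigma^4}{j_0\lambda^2}\lesssim\sigma^2.
\]
So the second term contributes $O(\sigma^2/\lambda^2)$.

For the third term put $H'=C+D$, which does not depend on the second block. On $\mathcal E$ we have $H'/3\le H\le2H'$, hence $\Sigma_H\le3\Sigma_{H'}$ by \eqref{eq:Sigma}. Conditionally on the first block,
\[
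\E\|\Sigma_{H'}^{1/2}\Delta\Sigma_C^{1/2}\|_\HS^2\le\frac1n\E\la Z,\Sigma_{H'}Z\ra\la Z,\Sigma_CZ\ra\le\sigma^2\|\Sigma_{H'}C^{1/2}\|_\HS\|\Sigma_CC^{1/2}\|_\HS.
\]
The first norm on the right is $O(1/\lambda)$ by \eqref{eq:HS}. So is the second, because $\|R_CC^{1/2}\|_\HS^2=\|R_C^*C^{1/2}\|_\HS^2=\tr\Sigma_C$. This proves \eqref{eq:init}.

(iv) {\it The estimator.} Let $k=\lceil L/12\rceil\le L$. Split the third block into $2k+2$ batches of size $m=\lfloor n/(2k+2)\rfloor$, with empirical second moment operators $C_1,\dots,C_{2k+2}$. Note that $b/m\le8\sigma^2L\le2\tau$. Take $\Pi$ from Lemma \ref{lem:poly}. Define $2\hat N_\lambda$ by replacing each word $G_1C\cdots CG_j$ of $\Pi$ with
\begin{equation}\label{eq:word}
\tr(G_1C_1G_2C_2\cdots G_jC_j).
\end{equation}
Our estimator is $\int_{\ep/4}^\infty v\hat N_\lambda\,d\lambda$, or $0$ if this integral does not converge.

Condition on the first two blocks, and suppose that $\mathcal E$ holds. The mean of $2\hat N_\lambda$ is $\tr(C\Pi(C))$. By \eqref{eq:N} and Lemma \ref{lem:poly}, summed over $x=C^{1/2}u_j$, it is within $32I_\lambda/k^2$ of $2N_\lambda$.

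To bound the variance, let $G\in\G(H)$ and $Y=GCG^*$. Then $Y\le2H^{-1}$, so
\[
\E[C_iYC_i]\le CYC+\frac bm\|Y\|\,C\le8C.
\]
Let $W=G_1C_1\cdots C_{j-1}G_j$. Iterating the last inequality gives $\E[WCW^*]\le8^{j-1}G_1CG_1^*$. The variance of \eqref{eq:word} with respect to $C_j$ alone is at most
\[
\frac1m\E_Z\la Z,WZ\ra^2\le\frac bm\tr(WCW^*).
\]
By \eqref{eq:HS}, the expectation of this is $O(8^j\tau/\lambda^2)$. By cyclicity of the trace, the same bound holds for every batch. The Efron-Stein inequality shows that \eqref{eq:word} has variance $O(j8^j\tau/\lambda^2)$. Summing standard deviations over the words, $\hat N_\lambda$ has standard deviation
\[
O\big(36^k8^k\sqrt{k\tau}/\lambda\big)=O\big(e^{6k}\sqrt\tau/\lambda\big)=O\big(e^{L/2}\sqrt L\,\sigma/\lambda\big).
\]
Together with \eqref{eq:init}, this yields
\[
\E\Big[\mathbf 1_{\mathcal E}\int_{\ep/4}^\infty v\,|\hat N_\lambda-N_\lambda|\,d\lambda\Big]\lesssim\frac{\sigma^2L}{k^2\ep}+\sigma L^{3/2}e^{L/2}\lesssim\frac{\sigma^2}{\ep L},
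\]
since $\sigma/\ep=e^{L-1}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:exact}}]
Let $r$ be the claimed rate. Since $\Srm^\ep$ is bounded, we may assume that $r<1$ and $n\ge12$. The mean term is estimated with error $O(n^{-1/2})=O(r)$. We estimate $F_\ep(C_P,C_Q)$. The two other terms of \eqref{eq:S} are treated in the same way, using the two halves of one sample.

Let $n'=\lfloor n/12\rfloor$ and $t=r^{-2/(p-1)}$. From disjoint pairs of observations form $3n'$ copies of
\[
\xi=2^{-1/2}(X-X')\,\mathbf 1_{\|X-X'\|^2\le4t},
\]
and form copies of $\zeta$ likewise from the second sample. These vectors are symmetric. As in \eqref{eq:tail}, their second moment operators $A,B$ fall short of $C_P,C_Q$ by positive operators of trace at most $2r^2$. By \eqref{eq:sub}, it suffices to estimate $F_\ep(A,B)$. Put $b=4t$ and $\sigma^2=b/n'$. By Lemma \ref{lem:bias}, applied in each argument, the plug-in estimator of $F_\sigma(A,B)$ has expected error $O(\sigma)$.

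For Theorem \ref{thm:main}, we may assume that $\ep\le\ep_n$, by Theorem \ref{thm:plugin}. Then $t/n=r\ep\ell$, and \eqref{eq:rM} gives $\omega\le\sigma^2/\ep^2\lesssim\omega^2\ell$. Hence $L\asymp\ell$ and $\sigma\le\sigma^2/(\ep L)\asymp r$. Now apply Proposition \ref{prop:core} to \eqref{eq:v}.

For Theorem \ref{thm:exact}, we have $p=2$ and $F_0-F_\sigma=\int_0^\infty vN_\lambda\,d\lambda$. Put $\ep'=r/d$. Since $N_\lambda\le d$, the range $\lambda<\ep'/4$ contributes at most $r$. Moreover $\sigma\ge\ep'$ and $(\sigma/\ep')^2\asymp d\log(ed)$, so that $\sigma\le\sigma^2/(\ep'\log(e\sigma/\ep'))\asymp r$. Apply Proposition \ref{prop:core} with $\ep'$ in place of $\ep$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{cor:bounded} and \ref{cor:general}}]
These are the cases $p=\infty$ and $p=2$ of Theorem \ref{thm:main}, apart from the statement about the two kernels on $\R$. For $p=\infty$, our lower bounds use only measures on finitely many orthonormal vectors $e_0,\dots,e_d$. Replace $e_j$ by $\Phi(jT)$. This does not change the statistical experiment, and the Gram matrix tends to the identity as $T\to\infty$. The divergence is jointly continuous in the Gram matrix and the weights. It therefore converges uniformly in the weights, and the lower bounds carry over.
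\end{proof}

\subsection{Proof for Gaussian samples}

We use the classical fact that a Wishart determinant is distributed as a product of independent chi-square variables; see \cite{CLZ} for its use in estimating a log-determinant. Here we apply it to every coefficient of a Fredholm determinant.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gauss}}]
(i) {\it Upper bound.} By Theorem \ref{thm:plugin}, $\Srm^1$ can be estimated with error $O(n^{-1/2})$. It remains to estimate
\[
F_\ep(A,B)-F_1(A,B)=\int_{\ep/4}^\infty(w_\ep-w_1)\Lambda_\lambda\,d\lambda,\qquad A,B\in\{C_P,C_Q\}.
\]
Differences of observations provide $m=\lfloor n/4\rfloor$ vectors from each of $\Ncal(0,A)$ and $\Ncal(0,B)$, all independent. Let $\hat A,\hat B$ be their empirical second moment operators. Note that $\ep/4\ge2/m$.

Let $s_j(A,B)=s_j(B,A)$ be the $j$th elementary symmetric function of the eigenvalues $\mu_i$ of $B^{1/2}AB^{1/2}$. Put $c_j=\prod_{i=0}^{j-1}\frac m{m-i}$ and
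\[
\hat E_\lambda=\sum_{0\le j\le m/2}c_j^2\,s_j(\hat A,\hat B)\,\lambda^{-2j}.
\]
In an eigenbasis of $B^{1/2}AB^{1/2}$, the operator $B^{1/2}\hat AB^{1/2}$ has entries $\sqrt{\mu_i\mu_l}\,\la g_i,g_l\ra/m$, with independent standard Gaussian vectors $g_i\in\R^m$. Sum its principal minors of order $j$. This shows that $c_js_j(\hat A,B)$ equals $s_j(A,B)$ times a convex combination of variables, each distributed as an independent product $\prod_{i=0}^{j-1}\chi^2_{m-i}/(m-i)$.

Recall that $\E\log(\chi^2_\nu/\nu)\ge-2/\nu$. We apply the preceding observation to each argument in turn and use Jensen's inequality. For $j\le m/2$ with $s_j(A,B)>0$, the ratio $V_j=c_j^2s_j(\hat A,\hat B)/s_j(A,B)$ then satisfies
\[
\E V_j=1,\qquad\E\log V_j\ge-8j/m.
\]
If $s_j(A,B)=0$, then $s_j(\hat A,\hat B)=0$ almost surely.

The numbers $\alpha_j=s_j(A,B)\lambda^{-2j}e^{-\Lambda_\lambda}$ form a probability distribution with mean $N_\lambda\le F_0(A,B)/(2\lambda)\le1/(2\lambda)$. For $\lambda\ge2/m$, Markov's inequality gives $\sum_{j>m/2}\alpha_j\le1/(\lambda m)\le1/2$. Hence
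\[
|\log\E\hat E_\lambda-\Lambda_\lambda|\le2/(\lambda m).
\]
The variable $V=\hat E_\lambda/\E\hat E_\lambda$ is the average of the $V_j$ under $(\alpha_j)$ conditioned on $j\le m/2$. So $\beta=-\E\log V\le8N_\lambda/m\le4/(\lambda m)$. By $\E V=1$ and Pinsker's inequality,
\[
\E|\log V|\le\E|V-1|+\beta\le\sqrt{2\beta}+\beta.
\]
Thus $\E|\log\hat E_\lambda-\Lambda_\lambda|\lesssim(\lambda m)^{-1/2}$. By \eqref{eq:w}, the estimator $\int_{\ep/4}^\infty(w_\ep-w_1)\log\hat E_\lambda\,d\lambda$ has expected error
\[
\lesssim m^{-1/2}\int_0^\infty\min\{1,\lambda^{-2}\}\lambda^{-1/2}\,d\lambda\lesssim n^{-1/2}.
\]

(ii) {\it Lower bounds.} For $0\le t\le\frac12$, the measure $P_t=\Ncal(te_1,\frac14e_1\otimes e_1)$ belongs to $\M_2$, and $\Srm^\ep(P_t,P_0)=t^2$. The values $t=\frac12$ and $t=\frac12-\frac1{4\sqrt n}$ give Kullback-Leibler divergence $1/(8n)$. So the minimax risk is $\gtrsim n^{-1/2}$, as in Lemma \ref{lem:two}.

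For the plug-in estimator, take $Q=\delta_0$ and $P=\Ncal(0,I_d/(2d))$, and let $d\to\infty$. Then $\Srm^\ep(P,Q)\le1/(4d\ep)\to0$. The Gram matrix of the sample tends to $\frac12I_n$ in probability. Hence the empirical covariance operator has $n-1$ eigenvalues tending to $1/(2n)$. In the limit, the plug-in estimator is at least $(n-1)f_\ep(1/(4n^2))\gtrsim1/(n\ep)$.
\end{proof}

\end{document}
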